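# How much of the capacity of a congested transit network can be used at equilibrium? Sharp existence conditions and complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the frequency-based assignment model of Cominetti and Correa (2001) and Cepeda, Cominetti and Florian (2006), line capacities are enforced by effective frequencies that vanish at saturation. This paper asks whether a demand that fits within the capacities also has an equilibrium. Consider networks of direct lines, in which walking and transfers are allowed but lines have no intermediate stops, with at most $k$ lines per stop and $m$ destinations. We prove that an equilibrium exists whenever the demand can be routed with all load factors below $1/\min(k,m)$, and that this constant is best possible. A linear program estimates the largest multiple of the demand that has an equilibrium within the factor $\min(k,m)$. For $k,m\ge2$, achieving any smaller constant factor is NP-hard.

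We also treat lines with intermediate stops, using the frequency functions of Cepeda et al. With one destination and uncapacitated return paths along the lines, an equilibrium exists exactly when the demand fits strictly within the capacities. With two destinations and no assumption on return paths, approximation within any constant factor is NP-hard.

*Keywords:* Transit assignment; Strict capacities; Existence of equilibrium; Computational complexity

## 1. Introduction

Transit assignment models are often used to decide whether the services of a city are sufficient for its demand. When the computed flows overload a line, it is natural to conclude that capacity is lacking. This presumes that a network which can carry a demand can also carry it at equilibrium. The purpose of this paper is to determine how far the presumption holds when passengers choose among common lines.

We begin by recalling the relevant models. In Chriqui and Robillard (1975), a passenger shortens the wait at a stop by accepting several lines. Nguyen and Pallottino (1988) and Spiess and Florian (1989) carried this behaviour over to networks, where for fixed times and frequencies it is described by a linear program. Flow-dependent waiting was incorporated by De Cea and Fernández (1993), among others. Cominetti and Correa (2001) allowed the effective frequency of a line to vanish at capacity. They proved that an equilibrium exists provided, in particular, that every trip can be made on foot. That theorem does not say how many trips the buses will carry.

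Cepeda et al. (2006) characterized these equilibria as the zeros of a gap function and computed them by successive averages, after truncating the frequencies at a small positive value. They took persistent overloads, or large pedestrian flows, as evidence of insufficient capacity. For Stockholm, a flow-to-capacity ratio that settled at 1.5 was interpreted in this way. Codina (2013) recast the model as a variational inequality and gave broader conditions for existence, and Codina and Rosell (2017) derived a heuristic that keeps the flows within capacity. The loss of travel time caused by selfish choice in the two-node problem was studied by Orlando et al. (2024).

For road networks with separable delays that blow up at capacity, as in Daganzo (1977), any flow strictly within the capacities guarantees an equilibrium. Transit networks differ in two respects. The first is the familiar priority of passengers already on board; see Hamdouch et al. (2004), and Harks et al. (2024) for existence and complexity results in a schedule-based model. The second does not involve priority. Passengers facing long waits accept buses that bring them only slightly closer to their destination, and so take the seats of those who need these buses. To our knowledge, the resulting loss of capacity has not been quantified.

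We show that, for continuous times and frequencies, an equilibrium exists as soon as some feasible flow $z$ satisfies
$$
\sum_{d\in D}\ \max_{a\in A_i^+}\frac{z_a^d}{u_a}<1\qquad\text{at every node } i,
$$
where $u_a$ is the capacity guaranteed on arc $a$. Conversely, every pattern of loads at a stop for which this sum exceeds 1 leads to a network with no equilibrium. We have not compared our condition in detail with those of Codina (2013), but the converse shows that no bound on the loads at each stop can improve on it, except possibly in the case of equality.

For direct lines, the worst ratio between physical capacity and capacity at equilibrium is therefore exactly $\min(k,m)$. For $k,m\geq 2$ the same number is the threshold for approximating the latter in polynomial time, unless P = NP. A network with four lines already has a routing at 87.5% of capacity, no equilibrium, and a truncated solution with zero gap and flow-to-capacity ratio 1.52.

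Section 2 recalls the model. Section 3 proves the existence theorem and its converse, and treats two special cases. Section 4 deals with truncation and complexity. A construction needed there is given in the appendix.

## 2. The equilibrium model revisited

Let $(N,A)$ be a directed graph. We write $A_i^+$ for the arcs leaving node $i$ and $j_a$ for the head of arc $a$. There is a demand $g_i^d\ge0$ from each node $i$ to each destination $d\in D$.

A flow $v=(v_a^d)\ge0$ is *feasible* if, for each $d$, it satisfies flow conservation at the nodes $i\ne d$, does not leave $d$, and does not enter nodes from which $d$ cannot be reached. Feasibility does not refer to capacities. The set $\mathscr V_0$ of feasible flows is assumed non-empty, and we put $v_a=\sum_dv_a^d$.

Each arc has a travel time $t_a(v)\ge0$ and an effective frequency $f_a(v)\ge 0$, whose inverse is called the *headway*. The frequency is either finite everywhere or identically $\infty$. In the second case we speak of a *walk arc*. With the conventions $x/\infty=0$, $0/0=0$ and $x/0=\infty$ for $x>0$, let
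$$
C_v(z)=\sum_{a\in A}t_a(v)z_a+\sum_{d\in D}\sum_{i\ne d}\ \max_{a\in A_i^+}\frac{z_a^d}{f_a(v)} .
$$
This is the total travel and waiting time of $z$ under the conditions created by $v$.

**Definition 2.1.** A flow $v\in\mathscr V_0$ is an *equilibrium* if $C_v(v)$ is finite and $C_v(v)\le C_v(z)$ for all $z\in\mathscr V_0$.

The difference $C_v(v)-\min_zC_v(z)$ is the gap function of Cepeda et al. (2006). By their Theorem 3.2, its zeros are the equilibria defined through strategies and Wardrop's principle. An *$\epsilon$-truncated equilibrium* is an equilibrium for the frequencies $\max\{f_a,\epsilon\}$.

We shall also use a local form of the definition. Fix $v\in\mathscr V_0$ with all $f_a=f_a(v)$ positive. Let $\tau_i^d$ be the minimal expected time from $i$ to $d$, and set $t_a^d=t_a(v)+\tau_{j_a}^d$. Then $\tau_d^d=0$ and
$$
\tau_i^d=\min\left\{\min_{a\in A_i^+:\,f_a=\infty}t_a^d,\ \ \min_{s}\frac{1+\sum_{a\in s}f_at_a^d}{\sum_{a\in s}f_a}\right\},\tag{1}
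$$
where $s$ ranges over the non-empty sets of arcs of finite frequency in $A_i^+$. Moreover $\min_zC_v(z)=\sum_{i,d}g_i^d\tau_i^d$ (Spiess and Florian, 1989). Equations (1) determine $\tau$ when there is no cycle of walk arcs, as will be the case in all our examples. The next lemma is Theorem 3.1 of Cepeda et al. (2006), with the role of walk arcs made explicit.

**Lemma 2.1.** *Let $\alpha_i^d=\max_{a\in A_i^+}v_a^d/f_a$. The flow $v$ is an equilibrium if and only if, for all $d$, $i\neq d$ and $a\in A_i^+$,*

(a) *$v_a^d=0$ when $t_a^d>\tau_i^d$;*

(b) *$v_a^d=\alpha_i^df_a$ when $t_a^d<\tau_i^d$;*

(c) *$\alpha_i^d=0$ unless some set $s$ attains the minimum in (1).*

**Proof.** By flow conservation, the gap is the sum over $i,d$ of
$$\alpha_i^d+\sum_{a\in A_i^+}(t_a^d-\tau_i^d)v_a^d.$$
By (1), walk arcs have $t_a^d\ge\tau_i^d$. The other arcs satisfy $\sum_af_a(\tau_i^d-t_a^d)_+\le1$, with equality exactly when some $s$ attains the minimum. Since $v_a^d\le\alpha_i^df_a$ on these arcs, each term of the gap is non-negative, and it vanishes exactly under (a)–(c). □

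A *direct line* is an arc whose frequency is a finite continuous function of $v_a$, positive for $v_a<u_a$ and zero for $v_a\ge u_a$. The number $u_a\in(0,\infty)$ is its capacity. A *direct network* consists of direct lines and walk arcs, with continuous travel times. At an equilibrium of such a network every line has $v_a<u_a$, so that Lemma 2.1 applies.

A line with intermediate stops is represented by a chain of segments. It has a boarding arc at each stop but the last, and an alighting arc at each stop but the first. Only the boarding arcs have finite frequency. If $a'$ is the segment following the boarding arc $a$, the function used by Cepeda et al. (2006) is
$$
f_a(v)=\begin{cases}\mu\left[1-(v_a/r_a)^\beta\right]&\text{if }v_a<r_a,\\0&\text{otherwise,}\end{cases}
\qquad r_a=\mu c-v_{a'}+v_a .\tag{2}
$$
Here $\mu$ is the nominal frequency of the line, $c$ its vehicle size, and $\beta>0$. For a direct line with $\beta=1$, the headway is $c/(u_a-v_a)$ with $u_a=\mu c$.

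## 3. The existence of equilibria

### 3.1. A sufficient condition

Let $K$ be the compact convex set of flows $v\in\mathscr V_0$ such that $v_a^d\le\sum_ig_i^d$ for all $a,d$. It contains every feasible flow that is acyclic for each destination, and hence every average of hyperpath assignments.

We call $u_a\in[0,\infty]$ a *guaranteed capacity* of arc $a$ if $f_a(v)>0$ whenever $v\in K$ and $v_a<u_a$. One may take $\infty$ for a walk arc, the capacity for a direct line, and $0$ for any arc. Define
$$
\sigma(z)=\max_{i\in N}\ \sum_{d\in D}\ \max_{a\in A_i^+}\frac{z_a^d}{u_a}.
$$
The inequality $\sigma(z)<1$ says that each stop could handle its flows even if it had to serve the destinations one at a time. Minimizing $\sigma$ over $\mathscr V_0$ is a linear program.

**Theorem 3.1.** *Suppose that the travel times and the finite frequencies are continuous on $K$, and that $\sigma(z)<1$ for some $z\in\mathscr V_0$. Then there is a constant $B>0$, independent of the frequencies of the arcs with $u_a=0$, such that:*

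(a) *for every $\epsilon>0$, each $\epsilon$-truncated equilibrium $v\in K$ satisfies $v_a\le B\max\{f_a(v),\epsilon\}$ for all $a$;*

(b) *there is an equilibrium $v\in K$ with $v_a\le Bf_a(v)$ for all $a$.*

The proof compares an equilibrium with a flow that has capacity to spare, in the spirit of the bicriteria bound of Roughgarden and Tardos (2002).

**Proof.** Let $\theta=\sigma(z)$ and fix $\rho\in(\theta,1)$. Let $\bar t$ bound the travel times on $K$. By compactness there is $H>0$ such that $1/f_a(v)\le H$ whenever $u_a>0$, $v\in K$ and $v_a\le\rho u_a$.

(a) Put $y_a=1/\max\{f_a(v),\epsilon\}$, and define
$$W_i=\sum_d\max_{a\in A_i^+}y_av_a^d,\qquad W=\sum_iW_i.$$
Then $y_av_a\le W_i$ for $a\in A_i^+$. If $u_a>0$, considering separately the cases $v_a\le\rho u_a$ and $v_a>\rho u_a$ gives
$$
y_a\le H+\frac{y_av_a}{\rho u_a}\le H+\frac{W_i}{\rho u_a}.
$$
The flow $z$ vanishes on the arcs with $u_a=0$. Multiplying by $z_a^d$, maximizing over $a$ and summing over $d$, we therefore obtain
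$$
\sum_d\max_{a\in A_i^+}y_az_a^d\le H\sum_{a\in A_i^+}z_a+\frac\theta\rho W_i .
$$
Write $C^\epsilon$ for the cost with truncated frequencies. It follows that
$$
W\le C_v^\epsilon(v)\le C_v^\epsilon(z)\le(\bar t+H)\sum_az_a+\frac\theta\rho W .
$$
Thus $y_av_a\le W\le B$ for any positive $B\ge(\bar t+H)\sum_az_a/(1-\theta/\rho)$.

(b) The function $C_v^\epsilon(w)$ is continuous on $K\times K$ and convex in $w$. By Kakutani's theorem, some $v^\epsilon\in K$ minimizes $C_{v^\epsilon}^\epsilon$ over $K$. Removing cycles does not increase this cost, so $v^\epsilon$ also minimizes it over $\mathscr V_0$. Hence $v^\epsilon$ is an $\epsilon$-truncated equilibrium.

Let $v^\epsilon\to v$ along a sequence $\epsilon\to0$. By (a) we have $v_a\le Bf_a(v)$, so the arcs with $f_a(v)=0$ carry no flow in $v$. On all other arcs the truncated headways converge to $1/f_a(v)$. Therefore $C_v(v)$ is finite and at most $\liminf C_{v^\epsilon}^\epsilon(v^\epsilon)$.

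If $w\in\mathscr V_0$ has $C_v(w)<\infty$, then $w$ also avoids the arcs with $f_a(v)=0$. Hence $C_{v^\epsilon}^\epsilon(w)\to C_v(w)$, and we conclude that $C_v(v)\le C_v(w)$. □

When every trip can be made on foot there is a flow with $\sigma(z)=0$, and one recovers the existence theorem of Cominetti and Correa (2001).

### 3.2. Sharpness of the condition

The sum over destinations might be suspected to come from the proof, since different destinations may use different lines. The next result shows that it cannot be avoided.

**Theorem 3.2.** *Let $Z$ be a non-negative $k\times m$ matrix with $\sum_d\max_eZ_{ed}>1$. There is an acyclic direct network with one origin, $m$ destinations, constant travel times and $k$ lines of capacity 1 at each stop, together with a demand, such that:*

(a) *some feasible flow sends, at each stop, at most $Z_{ed}$ units for destination $d$ on line $e$;*

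(b) *there is no equilibrium, whatever the frequency functions of the lines.*

The network is a *corridor* with stops $1,\dots,n$, in which all the demand starts at stop 1. Each destination $d$ is assigned a line number $e(d)$. The arcs are the following:

- for $e=1,\dots,k$, a line $(i,e)$ from stop $i$ to a node $p_{ie}$, with travel time 5;
- for $i<n$, a walk arc of time 10 from stop $i$ to stop $i+1$, and a walk arc of time 0 from each $p_{ie}$ to stop $i+1$;
- a walk arc of time 0 from $p_{i,e(d)}$ to $d$.

Thus line $e(d)$ takes a passenger to $d$, while any other line takes that passenger only to the next stop. For $i<n$, riding to the next stop is quicker than walking, so
$$
t_a^d<t_w^d\quad\text{for every $d$ and every line $a$ at stop $i$, where $w$ is the walk arc from $i$ to $i+1$.}\tag{3}
$$

Given a flow $v$, let $i_d\le n$ be the first stop from which no flow for $d$ walks to the next stop. Define
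$$
Q=\sum_d\Big[\sum_{i<i_d}v_{i,e(d)}^d+\sum_{e}v_{i_d,e}^d\Big].
$$

**Lemma 3.1.** *Let $v$ be an equilibrium or a truncated equilibrium satisfying (3), and let $v_{\max}$ be the largest flow on a line $(i,e)$. Then $Q\le[n+m(k-1)]\,v_{\max}$.*

**Proof.** If $i<i_d$, the walk arc $w$ at stop $i$ carries flow for $d$, so $\tau_i^d=t_w^d$. By (3) and Lemma 2.1(b), $v_{ie}^d=\alpha_i^df_{ie}$ for every $e$. A stop $i$ that is not among the $i_d$ therefore contributes to $Q$ the amount
$$
\sum_{d:\,i_d>i}\alpha_i^df_{i,e(d)}\le\max_e\sum_{d:\,i_d>i}\alpha_i^df_{ie}\le v_{\max}.
$$
There are at most $m$ other stops, and each contributes at most $kv_{\max}$. □

**Proof of Theorem 3.2.** Choose $e(d)$ attaining $s_d=\max_eZ_{ed}$, and let the demand for $d$ be $ns_d$. Let $s_d$ of these passengers walk to each stop and board line $e(d)$ there. This proves (a).

In any feasible flow, a passenger for $d$ either takes line $e(d)$ before stop $i_d$, or reaches $i_d$ and boards some line there. Hence $Q=n\sum_ds_d$. At an equilibrium $v_{\max}<1$, so Lemma 3.1 gives
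$$n\sum_ds_d<n+m(k-1).$$
Since $\sum_ds_d>1$, this fails for large $n$. □

The loss of capacity remains if existence is restored by adding pedestrian arcs from every node to every destination. Property (3) still holds, and at most $Q$ passengers reach their destination $d$ through the original exits $p_{i,e(d)}\to d$. All the others must use the added arcs, however long these are.

### 3.3. Two special cases

Consider first a direct network with at most $k\ge1$ lines leaving each node and at most $m$ destinations. Let $L(z)=\max_az_a/u_a$ be the largest load factor of a flow $z$. We compare three multiples of the demand $g$:
$$
\lambda_0=\frac1{\min_{\mathscr V_0}\sigma},\qquad
\lambda_{\rm eq}=\sup\{\lambda:\lambda g\text{ has an equilibrium}\},\qquad
\lambda_{\max}=\frac1{\min_{\mathscr V_0}L}.
$$
The last is the physical capacity of the network, and we call $\lambda_{\rm eq}$ its *equilibrium capacity*.

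**Corollary 3.1.** *In a direct network, $\lambda g$ has an equilibrium for every $0\le\lambda<\lambda_0$, and*
$$
\frac{\lambda_{\max}}{\min(k,m)}\le\lambda_0\le\lambda_{\rm eq}\le\lambda_{\max}.
$$
*For all $k$ and $m$, the supremum of $\lambda_{\max}/\lambda_{\rm eq}$ over such networks with $\lambda_{\max}<\infty$ equals $\min(k,m)$. If there is one destination, an equilibrium exists if and only if some feasible flow has $L(z)<1$.*

**Proof.** Let $\kappa=\min(k,m)$. At each node, the sum defining $\sigma(z)$ is at most $mL(z)$. It is also at most $\sum_{a\in A_i^+}z_a/u_a\le kL(z)$. Thus $\sigma\le\kappa L$. The existence statements and the inequalities now follow from Theorem 3.1 and the fact that an equilibrium has $L<1$.

For sharpness, take the corridor with $\kappa$ lines per stop and $\kappa$ destinations, each with its own line number and with demand $n$. It has $\lambda_{\max}=1$, while Lemma 3.1 gives $\lambda_{\rm eq}\le1/\kappa+(\kappa-1)/n$. □

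The second case concerns lines with intermediate stops. Here priority can cause an unbounded loss even with one destination. Take a line through $P,P',d$, with zero travel times, capacity $u=\mu c$, and frequencies (2) with $\beta=1$. Add a walk arc of time 1 from $P$ to $d$. Let the demands be $u$ at $P$ and $u/\mu$ at $P'$. They can be routed with load factor $1/\mu$.

At an equilibrium, the flow $x$ boarding at $P$ is below $u$, so some passengers walk. The headway at $P$ is then at least 1, which means that
$$
u-x\le u/\mu .\tag{4}
$$
The demand at $P'$ therefore saturates the last segment, and no equilibrium exists.

With one destination, this difficulty disappears when passengers can travel upstream to board. Consider a network formed by lines with frequencies (2) and by *free arcs* between stops. A free arc is a walk arc, or an arc with a continuous frequency that never vanishes, such as an uncongested service against the peak direction. Travel times are continuous, and trips begin and end at stops.

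**Theorem 3.3.** *In such a network, suppose that there is one destination and that each stop of a line, other than the first, is joined to the preceding stop by a path of free arcs. Then an equilibrium exists if and only if some feasible flow keeps every line segment strictly below its capacity.*

**Proof.** ($\Rightarrow$) At an equilibrium, a boarding arc with positive flow has positive frequency, so the next segment is below capacity. If a boarding arc has no flow, the load does not increase at that stop. The claim follows by induction along each line.

($\Leftarrow$) Let $z$ load each segment to at most $\theta\mu c$, where $\theta<1$. We first find a feasible flow that boards each line only at its first stop, and in an amount at most $\theta\mu c$.

Delete the other boarding arcs. Give capacity $\theta\mu c$ to the first boarding arc of each line, and infinite capacity to all the remaining arcs. By the theorem of Gale (1957), it suffices to show that for each node set $U$ not containing the destination, the demand in $U$ is at most the capacity of the arcs leaving $U$. We may assume that no arc of infinite capacity leaves $U$.

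Let $S$ be the set of stops in $U$. By hypothesis, the stops of a line that lie in $S$ form an initial portion of the line. Call the line *crossing* if this portion is neither empty nor the whole line. The first boarding arc of a crossing line leaves $U$, since otherwise its segments and alighting arcs would put all its stops in $U$.

Now consider, in the original network, the set formed by $S$ and the line nodes at the stops of $S$. The only arcs leaving it are one segment of each crossing line. The flow $z$ thus shows that the demand in $S$ is at most the sum of $\theta\mu c$ over the crossing lines. This is the required inequality.

Take guaranteed capacities $\mu c$ on the first boarding arcs, $0$ on the other boarding arcs, and $\infty$ elsewhere. The flow just obtained has $\sigma\le\theta$. Since (2) is discontinuous at $v_a=r_a=0$, we apply Theorem 3.1 to the continuous functions
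$$
f_a^\eta(v)=\mu\left[1-\big(v_a/\max\{r_a,\eta\}\big)^\beta\right]_+,
$$
where $\eta>0$ is below all the line capacities. The first boarding arcs are unaffected. We obtain an equilibrium $v$ for $f^\eta$ with $v_a\le Bf_a^\eta(v)$, where $B$ does not depend on $\eta$.

Suppose that $r_a\ge r\ge\eta$ at a boarding arc $a$. If $v_a\le r/2$, then $r_a-v_a\ge r/2$. Otherwise $f_a^\eta(v)>r/(2B)$, and so
$$v_a/r_a\le q(r):=\big[1-r/(2B\mu)\big]_+^{1/\beta}<1.$$
In both cases
$$r_a-v_a\ge\psi(r):=r\min\{1/2,\,1-q(r)\}>0.$$
By flow conservation, the next boarding arc $b$ of the line has $r_b\ge r_a-v_a$.

Choose $\eta$ below the finitely many numbers $\mu c,\psi(\mu c),\psi(\psi(\mu c)),\dots$, one for each boarding arc of each line. These numbers do not depend on $\eta$. Induction along the lines gives $r_a\ge\eta$ at every boarding arc. Hence $f^\eta(v)=f(v)$, and $v$ is an equilibrium for (2). □

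## 4. Computational consequences

### 4.1. What an overloaded solution shows

Truncation always produces a solution, but this solution may exceed the capacities. Theorem 3.1 gives a condition under which it does not.

**Proposition 4.1.** *In a direct network with $\lambda_0>1$, for all sufficiently small $\epsilon$, every $\epsilon$-truncated equilibrium in $K$ is an equilibrium and respects the capacities.*

**Proof.** Use the constants from the proof of Theorem 3.1. Take $\epsilon\le1/H$ with $B\epsilon\le\rho u_a$ for all lines. If $f_a(v)<\epsilon$, then $v_a\le B\epsilon\le\rho u_a$. This gives $f_a(v)\ge1/H\ge\epsilon$, a contradiction. The truncation is therefore inactive at $v$. □

In a direct network, an overload that persists as $\epsilon\to0$ thus proves that every routing has a load factor of at least $1/\min(k,m)$. By Lemma 3.1, no larger constant can be inferred in general.

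#### 4.1.1. A small example

Take the corridor with two stops, two lines per stop and two destinations, each with its own line number. Times are in minutes. Every line runs 6 buses per hour with 20 places each, and $\beta=1$. The demand is 210 pax/h for each destination. It can be carried with 105 pax/h on each line, which is a load factor of 0.875.

Here the proof of Lemma 3.1 gives $420\le3v_{\max}$. Indeed, if flow for both destinations walks from stop 1, the two stops contribute at most $v_{\max}$ and $2v_{\max}$ to $Q$. Otherwise they contribute at most $2v_{\max}$ and $v_{\max}$. Hence there is no equilibrium, and every truncated equilibrium has a line carrying at least 140 pax/h.

With headways truncated at 999 min, as in Cepeda et al. (2006), the following flow has zero gap. Its exact volume at stop 2 is $120(1-10/984)$.

| Arc | Volume (pax/h) | Load factor | Headway (min) |
|---|---|---|---|
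| Each line at stop 1 | 182.4 | 1.52 | 999 |
| Each line at stop 2 | 118.8 | 0.99 | 984 |
| Walk from stop 1 to stop 2 | 55.1 | – | – |

The arcs leaving stop 1 are shared equally by the two destinations. The time to destination from stop 2 is 989. From stop 1, walking takes $10+989=999$, and boarding the first available bus takes $999/2+5+989/2=999$. Waiting for one's own line takes 1004. The conditions of Lemma 2.1 therefore hold. An overload of this size is thus compatible with sufficient capacity.

### 4.2. The complexity of the equilibrium capacity

By Corollary 3.1, linear programming gives the equilibrium capacity of a direct network within the factor $\min(k,m)$, without using the travel times or the frequencies. Knowing these data does not improve the worst-case factor in polynomial time, unless P = NP.

**Theorem 4.1.** *Consider networks with rational data, constant travel times and frequencies (2) with $\beta=1$. Fix $\varepsilon\in(0,1/2)$.*

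(a) *Let $\kappa\ge2$ be fixed. For direct networks with $\kappa$ destinations and at most $\kappa$ lines per stop, it is NP-hard to distinguish the case where $g$ has an equilibrium from the case where no $\lambda g$ with $\lambda\ge1/\kappa+\varepsilon$ has one.*

(b) *For networks with two destinations in which all lines but one are direct, it is NP-hard to distinguish the case where $g$ has an equilibrium from the case where no $\lambda g$ with $\lambda\ge\varepsilon$ has one.*

The reduction is from 3-SAT. It uses a direct network called a *switch*, which has its own demands and contains *control lines* $R_1,\dots,R_M$. Line $R_h$ runs from $p_h$ to $q_h$, with zero travel time and headway $12/(4-x)$ at flow $x$. It is the only arc leaving $p_h$. A walk arc of time 0 joins $q_h$ to a prescribed destination $d(h)$.

The switch is attached to a *host* network, with which it shares only the nodes $p_h,q_h$ and the destinations. At these nodes, host arcs may only enter $p_h$, leave $q_h$, or enter a destination. No arc leaves a destination.

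**Lemma 4.1.** *Given a 3-SAT formula, at least two destinations, and $d(1),\dots,d(M)$, one can build in polynomial time a switch with at most two lines per stop and frequencies (2) with $\beta=1$. It has the following properties whenever the host sends at most one unit of flow into each $p_h$.*

(a) *Let all demands be multiplied by $\lambda$. Suppose that $\lambda\le5/9$, or that $\lambda\le10/9$ and the formula is unsatisfiable. Then at every equilibrium all control lines have headway at most 4.*

(b) *Suppose that $\lambda=1$ and the formula is satisfiable. Then the demands of the switch can be routed inside the switch, with two units along each path $p_h\to q_h\to d(h)$, so that the conditions of Lemma 2.1 hold at all its nodes other than the $p_h$ and $q_h$.*

The lemma is proved in the appendix.

**Proof of Theorem 4.1.** We may assume that $\varepsilon$ is rational.

(a) Choose an integer $n$ and a rational $\delta\in(0,1/10]$ such that
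$$
\frac{n+\kappa(\kappa-1)}{\kappa(1-\delta)n}\le\frac1\kappa+\varepsilon.\tag{5}
$$
The host is a modified corridor with $n$ stops, $\kappa$ lines per stop, and demand $(1-\delta)n$ from stop 1 to each of $d_1,\dots,d_\kappa$. Walking from one stop to the next takes time 8. Line $(i,e)$ has zero travel time and headway $8\delta(n-i+1)/(1-x)$. It ends at the tail $p_{ie}$ of a control line whose prescribed destination is $d_e$. For $i<n$, a walk arc of time 0 joins $q_{ie}$ to stop $i+1$.

Suppose that the formula is unsatisfiable and that $\lambda g$ has an equilibrium. The host demand for $d_e$ must use the $n$ lines $(i,e)$, each of capacity 1. Hence $\lambda<1/(1-\delta)\le10/9$, and less than one unit enters each $p_{ie}$ from the host.

By Lemma 4.1(a), for $i<n$ every line at stop $i$ has $t_a^d\le4+\tau_{i+1}^d$, so (3) holds. Flow for $d_e$ that does not take line $e$ at a stop must reach the next stop. Therefore $Q\ge\lambda\kappa(1-\delta)n$. Lemma 3.1 and (5) now give $\lambda<1/\kappa+\varepsilon$.

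Suppose instead that the formula is satisfiable, and route the demands of the switch as in Lemma 4.1(b). Let $1-\delta$ host passengers for $d_e$ walk to each stop and take line $e$. Every control line then has headway $r=12/(1+\delta)>8$, and the solution of (1) at the stops is
$$\tau_i^{d}=8(n-i+1)+r.$$
Waiting for one's own line is optimal, and so is walking when $i<n$. The other lines have $t_a^d=r+\tau_{i+1}^d>\tau_i^d$ when $i<n$, and do not lead to $d$ when $i=n$. The node $p_{ie}$ has a single exit, and all the flow at $q_{ie}$ reaches its destination in time 0. By Lemma 2.1, the flow is an equilibrium.

(b) Use one control line, from $p$ to $q$, with prescribed destination $d_1$. The host contains the three-stop line of Section 3.3, running through $P,P',d_2$, with $u=\varepsilon/2$ and $\mu=2/\varepsilon$. Its other arcs are walk arcs of time 0 from an origin $O$ to $p$ and from $q$ to $P$, and a walk arc of time 5 from $O$ to $d_2$. The demands for $d_2$ are $1/2$ at $O$ and $9u/10$ at $P'$.

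If the formula is satisfiable, route the switch as in Lemma 4.1(b), let the passengers at $O$ walk to $d_2$, and let those at $P'$ ride. The control line has headway $6>5$, so this is an equilibrium.

If the formula is unsatisfiable, suppose that $\lambda g$ has an equilibrium with $\lambda\ge\varepsilon$. The demand at $P'$ forces $\lambda<10/9$, so the control line has headway at most 4. The demand at $O$ is at least $u$, and the flow $x$ boarding at $P$ is below $u$. Some passengers therefore walk from $O$ to $d_2$, so the headway at $P$ is at least $5-4=1$. As in (4), $u-x\le\varepsilon u/2$. This is less than the demand $9\lambda u/10$ at $P'$, a contradiction. □

The same construction shows that the multiples of a demand that have an equilibrium need not form an interval. In part (a), take $\kappa=2$, $\varepsilon=1/18$ and a satisfiable formula. There is an equilibrium for small $\lambda$ and for $\lambda=1$. There is none for $\lambda=5/9$, by the first case of Lemma 4.1(a). Reducing all demands in the same proportion can therefore destroy the equilibrium.

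## 5. Conclusion

The capacity of a transit network at equilibrium can be well below its physical capacity. For direct lines the two coincide when there is one destination, and in general they differ by a factor of up to $\min(k,m)$. Priority on board can make the difference unbounded. An overloaded assignment should therefore be accompanied by a multicommodity flow computation before it is attributed to a shortage of capacity.

These are worst-case results, and they do not decide the Stockholm instance. The size of the loss in real networks remains to be measured. It would also be useful to have guarantees for several destinations and intermediate stops that take account of the seats freed along a line.

## Appendix. Construction of the switch

Let the formula have $J\ge1$ clauses, each with at most three literals. Put $\gamma=10M$ and $\phi=5J\gamma$. Besides the nodes $p_h,q_h$ and the destinations, there is a hub $y$, a node $y_j$ for each clause, and nodes $\ell_0,\dots,\ell_5$ for each literal $\ell$. The negation of $\ell$ is written $\bar\ell$.

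All lines have zero travel time. Their headways are given below, and their capacities are the flows at which the denominators vanish.

| Line | Route | Headway at flow $x$ |
|---|---|---|
| $R_h$ | $p_h\to q_h$ | $12/(4-x)$ |
| $Y_j$ | $y_j\to y$ | $240/(4-x/\gamma)$ |
| $I_\ell$ | $\ell_0\to\ell_1$ | $400\cdot10/(9-x/\phi)$ |
| $E_\ell$ (two lines) | $\ell_2\to\ell_3$ and $\ell_4\to\ell_5$ | $400\cdot3/(23-2x/\phi)$ |
| $F_\ell$ (two lines) | $\ell_2\to\bar\ell_0$ and $\ell_4\to\bar\ell_0$ | $400\cdot60/(14-x/\phi)$ |
| $X_\ell$ | $\ell_5\to d_1$ | $400\cdot6/(6-x/\phi)$ |

Walk arcs of time 0 join $q_h$ to $d(h)$, $y$ to every destination, $\ell_1$ to $\ell_2$ and to $d_2$, and $\ell_3$ to $\ell_4$. Walk arcs of time $400\cdot8$ join $\ell_3$ and $\ell_5$ to $d_2$.

Each of the nodes $\ell_2,\ell_4$ has demand $12\phi$ for $d_2$. There are three further kinds of origin:

- Each *variable*, with literals $\ell$ and $\bar\ell$, has an origin with demand $3\phi$ for $d_1$. Walk arcs of time 0 join it to $\ell_0$ and $\bar\ell_0$.
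- Each *occurrence* of a literal $\ell$ in a clause $j$ has an origin with demand $\gamma$ for $d_1$. It has a walk arc of time 0 to $\ell_5$ and one of time 550 to $y_j$.
- Each *control line* $R_h$ has an origin with demand 2 for $d(h)$. It has a walk arc of time 60 to $p_h$ and one of time 0 to every $y_j$.

The idea is that the passengers of a variable who choose $\ell$ displace flow from $E_\ell$ to $F_\ell$. The displaced flow congests the route through $\bar\ell$, so that either choice sustains itself.

**Proof of Lemma 4.1(a).** The lines $X_\ell$ and $X_{\bar\ell}$ carry only passengers from the origins of their variable and of its occurrences. Their total flow is at most
$$\lambda(3\phi+3J\gamma)=3.6\,\lambda\phi.$$
Call $\ell$ *low* if $X_\ell$ carries at most $2\phi$, in which case its headway is at most 600.

If $\lambda\le5/9$, every literal is low. If $\lambda\le10/9$, each variable has a low literal. Declaring one low literal of each variable false defines a truth assignment, which violates some clause when the formula is unsatisfiable. In either case of the lemma, some clause $j$ has only low literals.

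Passengers from the occurrences in clause $j$ can reach $d_1$ in time at most 600 through their $X$ lines. The route through $Y_j$ takes at least $550+60$, so they do not use it. The flow on $Y_j$ is therefore at most $2\lambda M\le\gamma/4$, and its headway is at most 64.

Now fix $h$. If the origin of $R_h$ sends flow to $p_h$, then 60 plus the headway of $R_h$ is at most 64. If it does not, $R_h$ carries at most one unit, and its headway is at most $12/3=4$. □

**Proof of Lemma 4.1(b).** Fix a satisfying assignment, and route the demands as follows.

- The passengers of each variable follow $I_\ell$, both lines $E_\ell$, and $X_\ell$, where $\ell$ is the true literal.
- At $\ell_2$ and $\ell_4$, the demand for $d_2$ is divided between $E_\ell$ and $F_\ell$ as $8\phi:4\phi$ if $\ell$ is true, and as $10\phi:2\phi$ if $\ell$ is false. Those on $E_\ell$ then walk to $d_2$. Those on $F_\ell$ take $I_{\bar\ell}$ and then walk to $d_2$.
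- True occurrences use $Y_j$, and false occurrences use $X_\ell$.
- The origin of $R_h$ uses $R_h$.

Measure flows in units of $\phi$ and times in units of 400. The lines of a literal then have the following values.

| | $I_\ell$ | $E_\ell$ | $F_\ell$ | $X_\ell$ |
|---|---|---|---|---|
| Flow, $\ell$ true | 7 | 11 | 4 | 3 |
| Headway, $\ell$ true | 5 | 3 | 6 | 2 |
| Flow, $\ell$ false | 8 | 10 | 2 | at most 0.6 |
| Headway, $\ell$ false | 10 | 1 | 5 | $\xi\in[1,10/9]$ |

In the same units, the solution of (1) is as follows.

| | $\ell_0$ | $\ell_1$ | $\ell_2$ | $\ell_3$ | $\ell_4$ | $\ell_5$ |
|---|---|---|---|---|---|---|
| To $d_1$, $\ell$ true | 13 | 8 | 8 | 5 | 5 | 2 |
| To $d_1$, $\ell$ false | $12+\xi$ | $2+\xi$ | $2+\xi$ | $1+\xi$ | $1+\xi$ | $\xi$ |
| To $d_2$, $\ell$ true | 5 | 0 | $32/3$ | 8 | $32/3$ | 8 |
| To $d_2$, $\ell$ false | 10 | 0 | $25/3$ | 8 | $25/3$ | 8 |

For $d_1$, every line $F_\ell$ has $t_a^{d_1}\ge13$, which exceeds the time at its tail. It is therefore correctly left unused. The true literal is an optimal choice for each variable, because $13\le12+\xi$.

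For $d_2$, the lines $E_\ell,F_\ell$ have times $t_a^{d_2}$ equal to $8,10$ when $\ell$ is true, and to $8,5$ when $\ell$ is false. Accepting both lines gives, respectively,
$$
\frac{1+8/3+10/6}{1/3+1/6}=\frac{32}3,\qquad\frac{1+8+5/5}{1+1/5}=\frac{25}3 .
$$
In each case the result exceeds both times, so accepting both lines is optimal. The flows for $d_2$ are proportional to the frequencies, as Lemma 2.1(b) requires. At $\ell_3$, walking to $d_2$ takes 8 and is better than continuing to $\ell_4$.

Return now to the original units. Each $Y_j$ carries $\gamma$, $2\gamma$ or $3\gamma$, so its headway lies between 80 and 240. A true occurrence spends at most $550+240=790$, against 800 on $X_\ell$. A false occurrence spends less than 445, against at least 630 through $Y_j$. Finally, $R_h$ carries at most three units, so the passengers from its origin spend at most $60+12=72$, against at least 80 on any $Y_j$. All the required conditions of Lemma 2.1 hold. □
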